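# A Polynomial-Time Quantum Algorithm for the Petz-Augustin Capacity of Channels with Gibbs Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for the Petz-Augustin capacity of a classical-quantum channel manipulate the output density matrices, so their cost is exponential in the number of output qubits. We remove this exponential cost when the outputs are Gibbs states. Suppose that we are given copies of the $n$ output states and block encodings of their Hamiltonians with normalization $\Lambda$. For every fixed order $\alpha\in(0,1]$, a quantum computer then finds the capacity within $\varepsilon$, together with an $\varepsilon$-optimal input distribution, in time polynomial in $n$, $\Lambda$, $1/\varepsilon$, and the number of qubits. Order one is the Holevo capacity. The partition functions need not be known, and the number of copies depends only on $n$, $\alpha$, and $\varepsilon$. The main step simulates the logarithm of a regularized sum of noncommuting Gibbs operators.

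When both forms of access are specified by circuits, the problem is BQP-complete. For outputs that are explicit products of single-qubit states, we classify all fixed rational orders: the capacity is computable in classical polynomial time if $1/\alpha\in\{2,3,\dots\}$, and is DQC1-hard to estimate at inverse-polynomial accuracy otherwise.

## 1 Introduction

The Holevo capacity is the largest rate of reliable communication over a classical-quantum (CQ) channel. The Petz-Augustin capacities refine it. Above the critical rate, they determine how fast the optimal error probability decays with the blocklength [Dal13, Ren25, LY25, CL25].

Chu, Tseng, and Li [CTL26] gave the first algorithms for these capacities with non-asymptotic guarantees. Concurrent and later work covered all orders in $(0,1)$ and improved the iteration bounds [LC26, CL26]. Like the quantum Blahut-Arimoto algorithm [Nag98, RISB21], all these methods evaluate functions of $d\times d$ matrices, where $d$ is the output dimension. For a receiver with a hundred qubits, even one iteration is out of reach.

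A classical channel with an exponentially large output alphabet does not have this difficulty, provided that we can sample its outputs and evaluate their log-likelihoods. The log-likelihood of a mixture is the log-sum-exp of those of its components, so Monte Carlo estimation applies. The quantum counterpart of a log-likelihood is the Hamiltonian of a Gibbs state. However, $\log\sum_j e^{-H_j}$ cannot be evaluated pointwise when the $H_j$ do not commute, and the matrix inside the logarithm can be exponentially ill-conditioned. We show that the capacity can be computed efficiently nevertheless.

### 1.1 Problem Formulation

A CQ channel $\mathcal W$ assigns a state $W_j$ on $\mathbb C^d$ to each $j\in\{1,\dots,n\}$, where $n\ge2$. For $p$ in the simplex $\Delta_n$ and $\alpha\in(0,1)$, the Petz-Rényi information is

$$
I_\alpha(p)=\frac{\alpha}{\alpha-1}\log \operatorname{Tr}\Big(\sum_{j}p[j]\,W_j^\alpha\Big)^{1/\alpha}.
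$$

Its limit $I_1(p)$ is the Holevo information. The Petz-Augustin capacity is $C_{\mathcal W,\alpha}=\max_p I_\alpha(p)$ [CGH22]. We use natural logarithms.

We say that we have **Gibbs access** to $\mathcal W$ if $W_j=e^{-H_j}/Z_j$, and the following are available at unit cost for every $j$:

- a copy of $W_j$, that is, one use of the channel;
- a controlled unitary on at most $m$ qubits whose upper-left block is $H_j/\Lambda$, and its inverse, where $\Lambda\ge1$ is known.

The numbers $Z_j$ are unknown. The inverse temperature is absorbed into $H_j$. For a local Hamiltonian with known coefficients, the second item is a polynomial-size circuit, and $\Lambda$ is of the order of the total interaction strength divided by the temperature. Running time counts copies, queries, two-qubit gates, and classical operations.

### 1.2 Main Results

#### 1.2.1 Quantum Algorithm

Under Gibbs access, we compute $C_{\mathcal W,\alpha}$ within $\varepsilon$, and an $\varepsilon$-optimal input, for any $\alpha\in(0,1]$ in time

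$$
\big(n/(\alpha\varepsilon)\big)^{O(1/\alpha)}\operatorname{poly}(\Lambda,m)
$$

(Theorem 5.3). The number of copies is bounded by the first factor alone. We assume no commutativity, spectral gap, or decay of correlations. For fixed $\alpha<1$, the time is nearly linear in $n$ and polynomial in $e^{\bar C}$, where $\bar C$ is a known upper bound on the capacity (Theorem 5.4).

Two consequences follow. Under Gibbs access, the whole random-coding exponent is computable in polynomial time (Corollary 5.5). If the outputs are Gibbs states at a fixed temperature of bounded-degree local Hamiltonians with known terms and unknown coefficients, channel uses alone suffice (Corollary 5.6).

#### 1.2.2 Hardness of Classical Computation

When Gibbs access is specified by circuits, estimating the capacity is BQP-complete, already for two inputs and constant error (Theorem 6.1).

A quantum computer is useful even if every output is an explicit product of single-qubit states. For fixed rational $\alpha$, this case has a classical polynomial-time algorithm exactly when $1/\alpha\in\{2,3,\dots\}$, unless the one-clean-qubit model DQC1 can be simulated classically (Theorem 6.2). The hardness uses polynomially many inputs and inverse-polynomial error. Thus the cutoff rate, which is order $1/2$, is easy, while the Holevo capacity is hard.

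## 2 Related Work

For explicitly given matrices, Chu, Tseng, and Li [CTL26] treat $\alpha\in[1/2,1)$ through Hölder smoothness and relative smoothness. Lai and Cheng [LC26] analyze mirror descent. Chu and Li [CL26] obtain error $O(\log(n)/(\alpha T))$ after $T$ iterations for all $\alpha\in(0,1)$. Our improvement concerns the dependence on $d$, which no bound on the iteration count can remove. We use the Hölder estimate of [CTL26] to keep the iterates sparse in Theorem 5.4.

Quantum algorithms for entropies and divergences that use only state preparation have costs polynomial in the rank or dimension [WGL+24, BGW26]. For states prepared by arbitrary circuits, distinguishability is QSZK-hard [Wat02]. To our knowledge, no algorithm polynomial in the number of qubits was known for the capacity of channels with general Gibbs outputs, or with general mixed product outputs.

Several ingredients are borrowed.

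- Rescaling a graded matrix to a well-conditioned one underlies accurate eigenvalue computation [DV92]. Preconditioned resolvents were used to compute matrix functions on quantum computers in [TAWL21].
- Our estimators adapt Bennett's acceptance ratio [Ben76] and Jarzynski's identity [Jar97], in its two-measurement form [Tas00]. The associated distributions are those of Nussbaum and Szkoła [NS09].
- The outer method is sequential greedy approximation [Zha03].
- The product-state reduction uses a cyclic version of Kitaev's clock [KSV02]. DQC1-hardness of spectral sums was developed in [CM18, EHL25, JLS+26], and product projectors appear in clock constructions in [MN25].

## 3 Preliminaries

### 3.1 Notations

Let $\|\cdot\|_r$ denote the Schatten $r$-norm and $\|\cdot\|$ the operator norm. We set

$$
r=1/\alpha,\qquad X(p)=\sum_jp[j]W_j^\alpha,\qquad F(p)=\|X(p)\|_r,\qquad f(p)=F(p)^r .
$$

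For $\alpha<1$,

$$
I_\alpha(p)=-\frac{\log F(p)}{1-\alpha}=-\frac{\log f(p)}{r-1}.
$$

Since $\|W_j^\alpha\|_r=1$, the function $F$ is convex, $1$-Lipschitz in $\ell_1$, and at most $1$. Superadditivity of $\operatorname{Tr}(\cdot)^r$ gives $f(p)\ge\sum_jp[j]^r\ge n^{1-r}$, so $F\ge1/n$.

We use two matrix inequalities. For $A,B\succeq0$, $0<\alpha\le1$, and $q>0$,

$$
\operatorname{Tr}(B^{\alpha/2}A^\alpha B^{\alpha/2})^q\le \operatorname{Tr}(B^{1/2}AB^{1/2})^{\alpha q},\tag{1}
$$

$$
\|A^\alpha-B^\alpha\|_r\le\|A-B\|_1^\alpha .\tag{2}
$$

The first is the Araki-Lieb-Thirring inequality [Ara90], and the second is due to Ando [And88].

### 3.2 Block Encodings

An *encoding* of $A$ with scale $s$ and error $\eta$ is a unitary whose upper-left block $B$ satisfies $\|A-sB\|\le\eta$.

**Lemma 3.1** ([GSLW19]). The following can be implemented with error $\eta$.

1. A product of two encoded operators, or a linear combination of $N$ of them. The new scale is, respectively, the product of the scales or their sum weighted by the absolute coefficients.
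2. An encoding of $g(A)$ with scale $4$, where $A$ is Hermitian with scale $s\ge\|A\|$ and $g:[-s,s]\to[-1,1]$ is efficiently computable and $L$-Lipschitz.
3. The controlled unitary $e^{itA}$, for Hermitian $A$.

The cost, and the reciprocal of the error allowed in the input encodings, are polynomial in $1/\eta$, the number of qubits, the scales, the coefficients, and $N$, $L$, or $|t|$.

Item 2 applies the polynomial eigenvalue transformation of [GSLW19] to a Jackson approximation of degree $O(1+Ls/\eta)$.

### 3.3 Two-Point Measurements

Let $K$ and $K'$ be Hermitian, with eigenpairs $(E_a,|a\rangle)$ and $(E'_b,|b\rangle)$. Let $\omega$ be a state diagonal in the basis $\{|a\rangle\}$. The *two-point variable* of $(\omega,K,K')$ takes the value $E'_b-E_a$ with probability $\langle a|\omega|a\rangle\,|\langle a|b\rangle|^2$.

**Lemma 3.2.** Given one copy of $\omega$ and encodings of $K$ and $K'$ with sufficiently small inverse-polynomial error, we can sample a variable $\hat w$ that can be coupled to the two-point variable $w$ so that $\Pr(|\hat w-w|>\eta)\le\eta$. The cost is polynomial in the scales, the number of qubits, and $1/\eta$.

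*Proof.* Run phase estimation for $K$ and then for $K'$, and subtract the results. The first run leaves $|a\rangle$ unchanged. On $|a\rangle$, the outcome law of the second run is the mixture of its laws on the $|b\rangle$, with weights $|\langle a|b\rangle|^2$. Simulation errors change the joint law by at most their sum in total variation. ∎

In particular, if $|\psi|\le M$ and $\psi$ is $L$-Lipschitz, then $|\mathbb E\psi(\hat w)-\mathbb E\psi(w)|\le\eta(L+2M)$.

### 3.4 Continuity

The following bounds do not depend on $d$. They are proved in Appendix A.

**Lemma 3.3.** Let $\mathcal W$ be any CQ channel and $p\in\Delta_n$.

(a) $I_\alpha(p)$ is nondecreasing in $\alpha\in(0,1]$. If $n(1-\alpha)\le1/4$, then $I_1(p)-I_\alpha(p)\le4\sqrt{n(1-\alpha)}$.

(b) Let $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. Changing each output by at most $(\varepsilon^3/(512n^2))^{2/\alpha}$ in trace norm changes $I_\alpha(p)$ by at most $\varepsilon$.

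## 4 Estimating the Petz-Rényi Information

This section constructs an estimator for $F(p)$. Lemma 4.1 handles noncommutativity, Lemma 4.2 handles the unknown partition functions, and Theorem 4.3 combines them. The proofs are in Appendix B.

Suppose that $p$ is supported on $\{1,\dots,k\}$. On $\mathbb C^k\otimes\mathbb C^d$, define

$$
B=\sum_{j=1}^k|j\rangle\langle j|\otimes p[j]W_j^\alpha,\qquad G_0=B^{1/2}(\mathbf 1\mathbf 1^\top\otimes I)B^{1/2}.
$$

If $Y$ is the block row with entries $\sqrt{p[j]}\,W_j^{\alpha/2}$, then $G_0=Y^*Y$ and $X(p)=YY^*$. Hence $F(p)=\|G_0\|_r$.

Replacing $\mathbf 1\mathbf 1^\top$ by $\mathbf 1\mathbf 1^\top+\delta I$ changes this norm by at most $\delta$. The resulting operator can still be exponentially ill-conditioned. Its logarithm, however, becomes accessible. Below we write $J$ for $J\otimes I$.

**Lemma 4.1.** Let $K$ be Hermitian on $\mathbb C^k\otimes\mathbb C^d$, with an encoding of scale $s\ge\|K\|$ and sufficiently small inverse-polynomial error. Let $J$ be an explicit $k\times k$ matrix with $\delta I\preceq J\preceq\kappa I$, where $0<\delta\le1\le\kappa$. Then

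$$
\log\big(e^{-K/2}Je^{-K/2}\big)
$$

has an encoding with error $\eta$ whose scale and cost are polynomial in $s$, $k$, $\kappa/\delta$, $1/\eta$, and the number of qubits.

The proof integrates resolvents over all energy scales. At each scale, conjugation by a function of $K$ reduces the condition number to at most $\kappa/\delta$.

To use this lemma, we need the relative normalizations of the outputs. These cannot always be estimated efficiently. The next lemma shows that they can be whenever they matter.

**Lemma 4.2.** Let $\tau,\theta,\zeta\in(0,1/2)$. Under Gibbs access, there is a procedure that, given $j$ and $l$, does one of the following with probability at least $1-\zeta$:

- it returns $\log(Z_j/Z_l)$ within $2\theta$;
- it correctly certifies that $\|W_j^{\alpha/2}W_l^{\alpha/2}\|_r\le(2\tau)^{\alpha/4}$.

It uses $O((\tau\theta)^{-2}\log(1/\zeta))$ copies and time $\operatorname{poly}(\Lambda,m,1/\tau,1/\theta)\log(1/\zeta)$.

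Given an accuracy parameter $\xi$, the estimator proceeds as follows.

- Discard the weights $p[j]<\xi/k$, without renormalizing.
- Apply Lemma 4.2 to every remaining pair, with $\tau=(\xi/k)^{4r}/2$ and $\theta=\xi/(2k)$. Join two inputs if a ratio is returned.
- Choose a root in each connected component. Summing along a spanning tree, compute an estimate $b_j$ of $\log(Z_j/Z_{\mathrm{root}(j)})$.
- Let $J$ be $\xi I$ plus the $0$-$1$ matrix that indicates membership in the same component. Set
$$
K=\sum_j|j\rangle\langle j|\otimes\big(\alpha H_j+\alpha b_j-\log p[j]\big),\qquad K'=\log\big(e^{-K/2}Je^{-K/2}\big).
$$
- Let $w_j$ be the two-point variable of $(|j\rangle\langle j|\otimes W_j,\,-K,\,K')$. Use an empirical mean $\hat\mu_j$ to estimate, within $\xi^r$,
$$
\mu_j=\mathbb E\big[\min\{e^{w_j},(k+1)/\xi\}^r\big].
$$
- Output $\big(\sum_jp[j]^r\hat\mu_j\big)^\alpha$.

**Theorem 4.3.** Let $\alpha\in(0,1)$ and $\xi,\zeta\in(0,1/2)$. Suppose that $p$ has at most $k$ nonzero entries. Under Gibbs access, $F(p)$ can be estimated within $\xi$ with probability at least $1-\zeta$. This takes $(k/\xi)^{O(1/\alpha)}\log(1/\zeta)$ copies and time $(k/\xi)^{O(1/\alpha)}\operatorname{poly}(\Lambda,m)\log(1/\zeta)$.

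## 5 Maximizing the Petz-Rényi Information

We now use Theorem 4.3 as an inexact value oracle. The proofs are in Appendix C.

To minimize a function $g$ on the convex hull of $v_1,\dots,v_n$, we use the following iteration with step size $\gamma\in(0,1)$.

- Initialize $p_1=v_1$.
- For $t=1,\dots,T$, estimate $g((1-\gamma)p_t+\gamma v_j)$ within $\xi$ for every $j$. Let $p_{t+1}$ be the candidate with the smallest estimate.

**Lemma 5.1.** Let $g$ be convex and differentiable, with values in $[0,1]$ on the convex hull. Suppose that, for all $p$ in the hull and all $j$,

$$
g((1-\gamma)p+\gamma v_j)\le g(p)+\gamma\langle\nabla g(p),v_j-p\rangle+L\gamma^{1+\nu}.\tag{3}
$$

Then $g(p_{T+1})-\min g\le e^{-\gamma T}+L\gamma^\nu+2\xi/\gamma$.

We apply this in two ways. Let $e_j$ denote the vertices of $\Delta_n$.

**Lemma 5.2.** Let $\alpha\in(0,1)$.

(a) Take $g=F$ and $v_j=(1-\beta)e_j+\beta\mathbf 1/n$, where $\beta\in(0,1)$. Then (3) holds with $\nu=1$ and $L=r(n/\beta)^2$ whenever $\gamma\le\beta/(rn)$.

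(b) Take $g=f$ and $v_j=e_j$. Then (3) holds with $\nu=\min\{1,r-1\}$ and $L=4r^2$.

Part (a) does not degenerate as $\alpha\to1$. It gives our main theorem.

**Theorem 5.3.** Let $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. Under Gibbs access, a quantum algorithm outputs $\hat C$ and $\hat p\in\Delta_n$ such that, with probability at least $9/10$,

$$
|\hat C-C_{\mathcal W,\alpha}|\le\varepsilon,\qquad I_\alpha(\hat p)\ge C_{\mathcal W,\alpha}-\varepsilon .
$$

It uses $(n/(\alpha\varepsilon))^{O(1/\alpha)}$ copies and time $(n/(\alpha\varepsilon))^{O(1/\alpha)}\operatorname{poly}(\Lambda,m)$. The implied constants and the degree of the polynomial are absolute.

Part (b) keeps the iterates sparse, so the cost of one evaluation does not grow polynomially with $n$.

**Theorem 5.4.** Fix $\alpha\in(0,1)$, and suppose that a bound $\bar C\ge C_{\mathcal W,\alpha}$ is known. Under Gibbs access, the accuracy guarantees of Theorem 5.3 can be met in time

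$$
n\operatorname{polylog}(n)\operatorname{poly}(e^{\bar C},1/\varepsilon,\Lambda,m),
$$

with $\hat p$ supported on $\operatorname{poly}(e^{\bar C},1/\varepsilon)$ inputs. The degrees depend on $\alpha$.

The random-coding exponent is

$$
E_{\mathrm r}(R)=\max_{0\le s\le1}s\big(C_{\mathcal W,1/(1+s)}-R\big).
$$

**Corollary 5.5.** Under Gibbs access, $E_{\mathrm r}(R)$ can be estimated within $\varepsilon$, simultaneously for all $R\ge0$, with probability at least $9/10$ in time $\operatorname{poly}(n,\Lambda,m,1/\varepsilon)$.

**Corollary 5.6.** Fix $\alpha\in(0,1]$ and a positive temperature. Suppose that each $W_j$ is the Gibbs state at that temperature of an $m$-qubit Hamiltonian with known, distinct, non-identity Pauli terms and unknown coefficients in $[-1,1]$. Suppose that each term acts on $O(1)$ qubits and each qubit lies in $O(1)$ terms. Then the accuracy guarantees of Theorem 5.3 can be met with probability at least $2/3$ from copies alone, in time $\operatorname{poly}(n,m,1/\varepsilon)$.

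## 6 Hardness of Classical Computation

In this section, $\alpha\in(0,1]$ is a fixed rational number, and complexity classes consist of promise problems. The proofs are in Appendix D.

**Theorem 6.1.** Suppose that Gibbs access is specified by quantum circuits, and that $\Lambda$ and $1/\varepsilon$ are given in unary. Deciding whether $C_{\mathcal W,\alpha}\le c$ or $C_{\mathcal W,\alpha}\ge c+\varepsilon$ is BQP-complete. Hardness holds for $n=2$ and $\varepsilon=0.3$.

The next problem has an entirely classical description. It is given by the $nm$ rational $2\times2$ density matrices $W_{j,i}$.

**Theorem 6.2.** Consider estimating $C_{\mathcal W,\alpha}$ within $\varepsilon$ when $W_j=W_{j,1}\otimes\cdots\otimes W_{j,m}$ and $1/\varepsilon$ is given in unary.

(a) The problem is solvable in quantum polynomial time.

(b) If $1/\alpha\in\{2,3,\dots\}$, it is solvable in deterministic classical polynomial time.

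(c) For every other order, including $\alpha=1$, it is DQC1-hard under classical polynomial-time Turing reductions.

## 7 Remarks

Both parts of Gibbs access are needed, even for two commuting outputs and fixed $\alpha$.

Without the Hamiltonians, let $W_1$ be uniform on a random half of the basis, and let $W_2$ be uniform on either the same half or its complement. The capacities are $0$ and $\log2$. With $o(\sqrt d)$ copies, the samples are distinct with high probability and do not distinguish the cases. The same holds for the Gibbs states obtained by giving the other half energy $\log d$.

Without copies, let $H_1=0$, and let $H_2$ be either $0$ or $-2\log(d)|x\rangle\langle x|$ for an unknown $x$. The capacities are $0$ and $\log2-o(1)$, so $\Omega(\sqrt d)$ queries are required [BBBV97].

We have not optimized the polynomial degrees, and they are too large for the algorithm to be practical as stated. We do not claim that Gibbs states can be prepared efficiently in general, since the copies are supplied by the channel. Input constraints and sandwiched Rényi capacities are not treated here.

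## A Proof of Lemma 3.3

**(a)** By the quantum Sibson identity [CGH22], $I_\alpha(p)$ is the minimum over states $\sigma$ of the Petz-Rényi divergence between $\bigoplus_jp[j]W_j$ and $\bigoplus_jp[j]\sigma$. This divergence is nondecreasing in $\alpha$, and hence so is $I_\alpha(p)$.

Let $t=1-\alpha>0$ and $\eta=\sqrt{nt}\le1/2$. Define

$$
\sigma=\frac{X(p)^r}{\operatorname{Tr}X(p)^r},\qquad \sigma'=(1-\eta)\sigma+\eta\sum_jp[j]W_j .
$$

Draw $j$ from $p$. Let $(\lambda_a,|a\rangle)$ and $(\lambda'_b,|b\rangle)$ be the eigenpairs of $W_j$ and $\sigma'$, and set $Y=\log(\lambda_a/\lambda'_b)$ with probability $\lambda_a|\langle a|b\rangle|^2$. Then $\mathbb Ee^{-Y}\le1$ and

$$
\mathbb EY=\sum_jp[j]D(W_j\|\sigma')\ge I_1(p).
$$

Since $\eta p[j]W_j\preceq\sigma'$,

$$
\mathbb Ee^{Y}=\sum_jp[j]\operatorname{Tr}W_j^2\sigma'^{-1}\le n/\eta .
$$

Operator monotonicity of $x^t$ gives

$$
\mathbb Ee^{-tY}=\operatorname{Tr}X(p)\sigma'^{\,t}\ge(1-\eta)^t\operatorname{Tr}X(p)\sigma^t=(1-\eta)^te^{-tI_\alpha(p)}.
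$$

For $t\le1/2$, Taylor's theorem gives $e^{-ty}\le1-ty+\frac{t^2}2(e^y+3e^{-y})$. Take expectations and use $\log(1+x)\le x$ to obtain

$$
I_1(p)-I_\alpha(p)\le-\log(1-\eta)+\tfrac t2(n/\eta+3)\le4\eta .
$$

**(b)** Let $\alpha'=\min\{\alpha,1-\varepsilon^2/(256n)\}$. By (a), we have $0\le I_\alpha-I_{\alpha'}\le\varepsilon/4$ for both channels. Since $2\alpha'\ge\alpha$, inequality (2) shows that the two values of $F(p)$ at order $\alpha'$ differ by at most $\varepsilon^3/(512n^2)$. Both are at least $1/n$. The two values of $I_{\alpha'}$ therefore differ by at most

$$
\frac n{1-\alpha'}\cdot\frac{\varepsilon^3}{512n^2}\le\frac\varepsilon2. \qquad ∎
$$

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $G=e^{-K/2}Je^{-K/2}$ and $c(y)=(1+e^{-y})^{-1/2}$. The function $c$ is $1$-Lipschitz and takes values in $[0,1]$. For real $x$, put

$$
A_x=c(K+x),\qquad S_x=c(-K-x).
$$

Then $S_x=e^{-(K+x)/2}A_x$ and $A_x^2+S_x^2=I$. Consequently,

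$$
M_x:=A_x(I+e^{-x}G)A_x=A_x^2+S_xJS_x
$$

satisfies $\delta I\preceq M_x\preceq\kappa I$ for every $x$, and

$$
(I+e^{-x}G)^{-1}=A_xM_x^{-1}A_x .\tag{4}
$$

By Lemma 3.1, we can successively encode $A_x$ and $S_x$, then $M_x$, then $\delta M_x^{-1}$, and finally (4). The inversion uses the $(1/\delta)$-Lipschitz function $\delta/\max\{y,\delta\}$.

We have $\|\log G\|\le s':=s+\log(\kappa/\delta)$. For a scalar $g>0$,

$$
\int_{-R}^R\frac{dx}{1+e^{-x}g}=R-\log g+\log(1+ge^{-R})-\log(1+e^{-R}/g).
$$

Hence

$$
\Big\|\log G-RI+\int_{-R}^R(I+e^{-x}G)^{-1}dx\Big\|\le e^{s'-R}.
$$

Take $R=s'+\log(3/\eta)$. The derivative of the integrand has norm at most $1/4$, so a Riemann sum with $\lceil3R^2/\eta\rceil$ terms has error at most $\eta/3$. Encode this linear combination with error $\eta/3$. The construction nests Lemma 3.1 a constant number of times, so all costs and scales are polynomial. ∎

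### B.2 Proof of Lemma 4.2

Let $(E_a,|a\rangle)$ and $(E'_b,|b\rangle)$ be the eigenpairs of $H_j$ and $H_l$. Define the distributions

$$
P(a,b)=\frac{e^{-E_a}}{Z_j}|\langle a|b\rangle|^2,\qquad Q(a,b)=\frac{e^{-E'_b}}{Z_l}|\langle a|b\rangle|^2 .
$$

With $w=E'_b-E_a$ and $\Delta=\log(Z_j/Z_l)\in[-2\Lambda,2\Lambda]$, we have $Q=e^{\Delta-w}P$.

Let $\phi(y)=1/(1+e^y)$, and set $u(c)=\mathbb E_P\phi(w-c)$ and $v(c)=\mathbb E_Q\phi(c-w)$. Since $\phi(-y)=e^y\phi(y)$,

$$
v(c)=e^{\Delta-c}u(c),\qquad u(\Delta)=v(\Delta)=h:=\sum_{a,b}\frac{PQ}{P+Q}.\tag{5}
$$

Lemma 3.2 approximately samples $w$ under $P$ from a copy of $W_j$, and under $Q$ from a copy of $W_l$. Each function $w\mapsto\phi(w-c)$ is Lipschitz and is an average of threshold functions. By the Dvoretzky-Kiefer-Wolfowitz inequality, the stated number of samples therefore gives estimates $\hat u(c),\hat v(c)$ within $\theta\tau/8$, simultaneously for all $c$.

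Search for an integer $|c|\le2\Lambda+1$ with $\hat u(c),\hat v(c)\ge\tau/4$.

If one exists, return $c+\log(\hat v(c)/\hat u(c))$. Both $u/\hat u$ and $v/\hat v$ are within $\theta/2$ of $1$. By (5), the error is at most $2\theta$.

If none exists, then $h<\tau$. Indeed, $|(\log\phi)'|\le1$, so both $u$ and $v$ are at least $h/2$ at the integer nearest to $\Delta$. Now (1) with $q=r/2$, Hölder's inequality, and the Cauchy-Schwarz inequality give

$$
\|W_j^{\alpha/2}W_l^{\alpha/2}\|_r^r\le\|W_j^{1/2}W_l^{1/2}\|_1\le\|W_j^{1/4}W_l^{1/4}\|_2=\Big(\sum_{a,b}\sqrt{PQ}\Big)^{1/2}\le(2h)^{1/4}.
$$

This is the required certificate. ∎

### B.3 Proof of Theorem 4.3

We show that the estimator of Section 4 has error $O(\xi)$. Rescaling $\xi$ by a constant then proves the theorem. Condition on the success of all calls to Lemma 4.2.

*Regularization.* Discarding small weights changes $F$ by at most $\xi$. From now on, $p$ denotes the remaining weights. Let $G=B^{1/2}JB^{1/2}$. The difference $G-G_0$ equals $\xi B$ minus the blocks of $G_0$ between different components. Every such pair was certified, so

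$$
\|G-G_0\|_r\le\xi\|B\|_r+\sum_{j,l}\sqrt{p[j]p[l]}\,(2\tau)^{\alpha/4}\le2\xi .\tag{6}
$$

*Normalization.* Each $b_j$ has error at most $2k\theta=\xi$. Thus $e^{-K}=D\hat B$, where

$$
D=\sum_jZ_{\mathrm{root}(j)}^\alpha|j\rangle\langle j|\otimes I,\qquad \hat B=\sum_j|j\rangle\langle j|\otimes\hat p[j]W_j^\alpha,\qquad e^{-\xi}\le\frac{\hat p[j]}{p[j]}\le e^\xi .
$$

Put $\hat G=\hat B^{1/2}J\hat B^{1/2}$. It has the same spectrum as $J^{1/2}\hat BJ^{1/2}$, and $e^{-\xi}B\preceq\hat B\preceq e^\xi B$. Hence

$$
e^{-\xi}\|G\|_r\le\|\hat G\|_r\le e^\xi\|G\|_r .\tag{7}
$$

The operator $D$ is a scalar on each component, and $\hat B$ and $\hat G$ preserve the components. Therefore $D$ cancels from the measured differences, and $w_j$ is the two-point variable of $(|j\rangle\langle j|\otimes W_j,\log\hat B,\log\hat G)$.

*Truncation.* Let $(x_a,|a\rangle)$ be a block-wise eigenbasis of $\hat B$, and let $(y_b,|b\rangle)$ be an eigenbasis of $\hat G$. Since $\hat B^r=\bigoplus_j\hat p[j]^rW_j$,

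$$
\sum_j\hat p[j]^r\,\mathbb Ee^{rw_j}=\sum_{a,b}x_a^r|\langle a|b\rangle|^2(y_b/x_a)^r=\operatorname{Tr}\hat G^r .
$$

Truncation affects only the terms with $y_b/x_a>(k+1)/\xi$. Their sum is at most

$$
\frac\xi{k+1}\sum_{a,b}y_b^r\,\frac{y_b}{x_a}|\langle a|b\rangle|^2=\frac\xi{k+1}\operatorname{Tr}\big[\hat G^r\,\hat G^{1/2}\hat B^{-1}\hat G^{1/2}\big]\le\xi\operatorname{Tr}\hat G^r .
$$

The last step uses $\hat G\preceq(k+1)\hat B$. We conclude that

$$
(1-\xi)\|\hat G\|_r^r\le\sum_j\hat p[j]^r\mu_j\le\|\hat G\|_r^r .\tag{8}
$$

Replacing $\hat p$ by $p$ changes $(\sum_j\hat p[j]^r\mu_j)^\alpha$ by a factor in $[e^{-\xi},e^\xi]$. Replacing $\mu_j$ by $\hat\mu_j$ changes it by at most $\xi$, because $\sum_jp[j]^r\le1$ and $|x^\alpha-y^\alpha|\le|x-y|^\alpha$. Together with (6)–(8), this gives error $O(\xi)$.

*Cost.* The operator $K$ has an encoding of scale $O(\Lambda+\log(k/\xi))$, and $\xi I\preceq J\preceq(k+1)I$. Thus Lemma 4.1 encodes $K'$. The function averaged in $\mu_j$ has supremum and Lipschitz constant $(k/\xi)^{O(r)}$. By Lemma 3.2 and Hoeffding's inequality, $(k/\xi)^{O(r)}\log(1/\zeta)$ samples suffice, each at precision $(\xi/k)^{O(r)}$. The at most $k^2$ calls to Lemma 4.2 obey the same bounds. ∎

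## C Proofs for Section 5

**Proof of Lemma 5.1.** Write a minimizer $p_\star$ as a convex combination of the $v_j$, and average (3) with those weights. By convexity, some candidate has value at most

$$
(1-\gamma)g(p_t)+\gamma g(p_\star)+L\gamma^{1+\nu}.
$$

The selected candidate is worse by at most $2\xi$. Unrolling this recursion proves the claim. ∎

**Proof of Lemma 5.2.** (a) Let $p'=(1-\gamma)p+\gamma v_j$ and $X=X(p)$. We work on the support of $\sum_jW_j$, where $X$ is invertible. Write $X(p')=X^{1/2}(I+R)X^{1/2}$. Every entry of $p$ is at least $\beta/n$, so $0\preceq X(v_j)\preceq(n/\beta)X$ and $\|R\|\le\gamma n/\beta\le1/r$.

For $|y|\le1/r$, we have $(1+y)^r\le e^{ry}\le1+ry+r^2y^2$. Inequality (1) with $q=r$ therefore gives

$$
f(p')\le\operatorname{Tr}X^r(I+R)^r\le f(p)\big(1+rz+r^2\|R\|^2\big),\qquad z=\frac{\operatorname{Tr}X^rR}{\operatorname{Tr}X^r}.
$$

Taking the power $\alpha$ and using its concavity yields $F(p')\le F(p)(1+z+r\|R\|^2)$. Finally, $F(p)z=\langle\nabla F(p),p'-p\rangle$ and $F(p)\le1$.

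(b) For $r\le2$, Lemma 4.1 of [CTL26] states that

$$
\|\nabla f(p)-\nabla f(p')\|_\infty\le r\|p-p'\|_1^{r-1}.
$$

The remainder in (3) is then at most $(2\gamma)^r\le4\gamma^r$.

For $r>2$, we use the divided-difference argument of [LC26]. Let $Y=\sum_jh[j]W_j^\alpha$, expressed in an eigenbasis of $X(p)$ with eigenvalues $x_a$. Then

$$
\nabla^2f(p)[h,h]=r\sum_{a,b}\frac{x_a^{r-1}-x_b^{r-1}}{x_a-x_b}|Y_{ab}|^2\le2r^2\operatorname{Tr}X(p)^{r-2}Y^2\le2r^2\|h\|_1^2 .
$$

The last step is Hölder's inequality, with $\|X(p)\|_r\le1$ and $\|Y\|_r\le\|h\|_1$. The remainder is at most $4r^2\gamma^2$. ∎

**Proof of Theorem 5.3.** Replace $\alpha$ by $\min\{\alpha,1-\varepsilon^2/(256n)\}$. By Lemma 3.3(a), this lowers every value of the information by at most $\varepsilon/4$. For the new order, run the iteration in the setting of Lemma 5.2(a) with

$$
\beta=\frac{(1-\alpha)\varepsilon}{16n},\qquad\gamma=\frac{\beta^3}{rn^2},\qquad\xi=\frac{\beta\gamma}2,\qquad T=\Big\lceil\frac{\log(1/\beta)}\gamma\Big\rceil .
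$$

By convexity, restricting to the hull of the $v_j$ raises the minimum of $F$ by at most $\beta$. Lemma 5.1 then gives $F(p_{T+1})-\min_{\Delta_n}F\le4\beta$.

On $[1/n,1]$, the map $y\mapsto-\log(y)/(1-\alpha)$ is $n/(1-\alpha)$-Lipschitz. Thus $\hat p=p_{T+1}$ is $\varepsilon/4$-optimal for the new order. The estimate of $F(\hat p)$, clipped to $[1/n,1]$, gives its information within $\varepsilon/4$. Adding the errors proves both guarantees for the original order.

Use Theorem 4.3 with failure probability $1/(10nT)$ for each of the $nT$ evaluations. Both $T$ and $1/\xi$ are polynomial in $n/(\alpha\varepsilon)$, which gives the stated costs. ∎

**Proof of Theorem 5.4.** Use Lemma 5.2(b) with

$$
\beta=\frac{\nu\varepsilon}{16}e^{-(r-1)\bar C},\qquad\gamma=(\beta/L)^{1/\nu},\qquad\xi=\frac{\beta\gamma}2,\qquad T=\Big\lceil\frac{\log(1/\beta)}\gamma\Big\rceil .
$$

Lemma 5.1 gives $f(p_{T+1})-\min f\le3\beta$. Since $\min f\ge e^{-(r-1)\bar C}$, the input $p_{T+1}$ is $3\varepsilon/16$-optimal. The estimate of $f(p_{T+1})$ determines its information within $\varepsilon/8$.

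Every candidate has at most $T+1$ nonzero entries, and $T$ and $1/\xi$ are polynomial in $e^{\bar C}/\varepsilon$. Apply Theorem 4.3 with $k=T+1$, accuracy $\xi/r$, and failure probability $1/(10nT)$ to the $nT$ candidates. ∎

**Proof of Corollary 5.5.** The function $s\mapsto C_{\mathcal W,1/(1+s)}$ is nonincreasing and takes values in $[0,\log n]$. Rounding $s$ down to a grid of spacing $\varepsilon/(2\log n)$ therefore loses at most $\varepsilon/2$, for every $R\ge0$. Estimate the capacities on this grid within $\varepsilon/2$, amplifying the success probability by medians. All these orders are at least $1/2$. ∎

**Proof of Corollary 5.6.** Under the stated assumptions, the coefficients can be learned within $\eta$ using $\operatorname{poly}(m,1/\eta)$ copies and time [HKT22, BLMT24]. We thus obtain Hamiltonians $\hat H_j$ within any prescribed inverse-polynomial operator-norm distance of $H_j$.

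Their Gibbs states satisfy $D(W_j\|\hat W_j)\le2\|H_j-\hat H_j\|$. By Pinsker's inequality, $\|W_j-\hat W_j\|_1\le2\|H_j-\hat H_j\|^{1/2}$.

Run Theorem 5.3 with accuracy $\varepsilon/3$, using the $\hat H_j$ and copies of the $W_j$. Its number $N$ of copies does not depend on the learning accuracy. Choose that accuracy so that $N\max_j\|W_j-\hat W_j\|_1\le0.1$ and Lemma 3.3(b) applies with $\varepsilon/3$. The run is then within $0.05$ in total variation of a valid run for $\hat{\mathcal W}$, and Lemma 3.3(b) transfers the guarantees to $\mathcal W$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

Membership follows from Theorem 5.3.

For hardness, take an amplified BQP circuit. Let $U$ run it, copy its answer to a fresh qubit, and run it backward. If $U$ acts on $m$ qubits, then $\langle0^m|U|0^m\rangle$ is the rejection probability. So $U|0^m\rangle$ is as close as we wish either to $|0^m\rangle$ or to a vector orthogonal to it.

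Set $H_1=\log(m/\eta)\sum_i|1\rangle\langle1|_i$ and $H_2=UH_1U^*$. Both have efficient encodings. Their Gibbs states are efficiently preparable, and are within $2\eta$ in trace norm of $|0^m\rangle$ and $U|0^m\rangle$, respectively.

Two identical outputs have capacity $0$, and two orthogonal outputs have capacity $\log2$. For a small enough constant $\eta$, Lemma 3.3(b) shows that the capacity is at most $0.2$ in the rejecting case and at least $0.5$ in the accepting case. ∎

### D.2 Proof of Theorem 6.2

**(a)** Depolarize every factor by an inverse-polynomial amount $\eta$, small enough for Lemma 3.3(b). The outputs become efficiently preparable Gibbs states of sums of single-qubit terms, with $\Lambda=O(m\log(1/\eta))$. Apply Theorem 5.3.

**(b)** For integer $r$,

$$
f(p)=\sum_{j_1,\dots,j_r}p[j_1]\cdots p[j_r]\prod_{i=1}^m\operatorname{Tr}\big[W_{j_1,i}^\alpha\cdots W_{j_r,i}^\alpha\big].
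$$

This has $n^r$ terms and can be evaluated to any inverse-polynomial accuracy in polynomial time. Use it in place of Theorem 4.3 in the proof of Theorem 5.3.

**(c)** Write $\operatorname{tr}U=2^{-q}\operatorname{Tr}U$ for a circuit $U$ on $q\ge2$ qubits. Estimating $\operatorname{tr}U$ to inverse-polynomial error is DQC1-hard [KL98, SJ08]. We reduce it first to the information at the uniform input, and then to the capacity. Implied constants may depend on $\alpha$.

*Step 1: product outputs from a circuit.* Write $U=U_T\cdots U_1$ with single-qubit and controlled-$Z$ gates. Pad with identities so that $T\ge r+2$ is a power of two. Each gate has the form

$$
U_t=\sum_{z\in\{0,1\}^2}e^{i\theta_{t,z}}P_{t,z},
$$

where $P_{t,z}$ projects two qubits onto a product vector and acts as the identity on the others.

Label the clock states $|t\rangle$, $t\in\mathbb Z_T$, by a cyclic Gray code. Consecutive labels differ in one bit, so

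$$
|\chi_{t,z}\rangle=\big(|t\rangle-e^{-i\theta_{t,z}}|t-1\rangle\big)/\sqrt2
$$

is a product vector. Define $n=4T$ product states

$$
\rho_{t,z}=2^{2-q}\,|\chi_{t,z}\rangle\langle\chi_{t,z}|\otimes P_{t,z}.
$$

With the unitary $V=\sum_t|t\rangle\langle t-1|\otimes U_t$, we have

$$
H:=2\sum_{t,z}|\chi_{t,z}\rangle\langle\chi_{t,z}|\otimes P_{t,z}=2I-V-V^* .
$$

*Step 2: the information at the uniform input.* Let $g(y)=y^r$ if $\alpha<1$, and $g(y)=y\log y$ if $\alpha=1$. Let $g_\ell=g_{-\ell}$ be the Fourier coefficients of $g(2-2\cos x)$. For $\alpha<1$, the beta integral gives

$$
g_\ell=\frac{(-1)^\ell\,\Gamma(2r+1)}{\Gamma(r+\ell+1)\Gamma(r-\ell+1)}=-\frac{\Gamma(2r+1)\sin(\pi r)}\pi\cdot\frac{\Gamma(\ell-r)}{\Gamma(\ell+r+1)}\qquad(\ell>r).
$$

Differentiating at $r=1$ gives $g_\ell=2/(\ell^3-\ell)$ for $\alpha=1$ and $\ell\ge2$. For all the orders in (c), it follows that

$$
|g_\ell|=\Theta(\ell^{-2r-1})\qquad(\ell\ge r+2).\tag{9}
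$$

We have $\operatorname{Tr}V^\ell=0$ unless $T$ divides $\ell$, and $\operatorname{Tr}V^{kT}=T\operatorname{Tr}U^k$. Hence

$$
\operatorname{Tr}g(H)=T2^qA(U),\qquad A(U):=\sum_{k\in\mathbb Z}g_{kT}\operatorname{tr}U^k .
$$

Let $f^0$ and $I^0_1$ refer to the channel with outputs $\rho_{t,z}$, and let $u=\mathbf 1/n$. Each output is a normalized projector of rank $2^{q-2}$. Direct substitution gives

$$
f^0(u)=n(2n)^{-r}A(U)\quad(\alpha<1),\qquad I^0_1(u)=\log(2n)-\tfrac12A(U)\quad(\alpha=1).\tag{10}
$$

Multiplying one gate by a phase replaces $U$ by $e^{i\varphi}U$. Average over the $N\ge2$ phases $\varphi=2\pi\ell/N$. By (9),

$$
\frac1N\sum_\varphi e^{-i\varphi}A(e^{i\varphi}U)=\sum_{k\equiv1\ (\mathrm{mod}\ N)}g_{kT}\operatorname{tr}U^k=g_T\big(\operatorname{tr}U+O(N^{-3})\big).
$$

Since $|g_T|$ is inverse-polynomial, polynomially many inverse-polynomial estimates of (10) determine $\operatorname{tr}U$ to the required accuracy.

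*Step 3: forcing the uniform input.* Renumber the states as $\rho_1,\dots,\rho_n$ and append $n$ qubits. For input $j$, put the $j$th new qubit in the state $\operatorname{diag}(\mu,1-\mu)$ and the others in $|0\rangle$, where $0<\mu\le1/2$. The outputs remain product states. The new qubits reveal $j$ with probability $1-\mu$, and are all zero otherwise. Writing $S(p)$ for the Shannon entropy, we obtain

$$
f(p)=\mu f^0(p)+(1-\mu)\sum_jp[j]^r,\qquad I_1(p)=\mu I_1^0(p)+(1-\mu)S(p).
$$

Suppose that $\alpha<1$. The function $f^0$ is $r$-Lipschitz in $\ell_1$. On the first half of the segment from $u$ to $p$, every coordinate lies in $[1/(2n),1]$. Taylor's formula therefore gives

$$
\sum_jp[j]^r-n^{1-r}=\Omega(n^{-r-1})\,\|p-u\|_1^2 .
$$

Minimizing the resulting quadratic lower bound on $f$, and using $f(u)$ as an upper bound, yields

$$
e^{-(r-1)C_{\mathcal W,\alpha}}=\min f=\mu f^0(u)+(1-\mu)n^{1-r}+O(\mu^2n^{r+1}).
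$$

Suppose instead that $\alpha=1$. Let $\bar\rho$ be the average of the $\rho_j$. Since $0\le D(\rho_j\|\bar\rho)\le\log n$, concavity gives $I_1^0(p)\le I_1^0(u)+\log(n)\|p-u\|_1$. Pinsker's inequality gives $S(p)\le\log n-\|p-u\|_1^2/2$. Hence

$$
C_{\mathcal W,1}=\mu I_1^0(u)+(1-\mu)\log n+O(\mu^2\log^2n).
$$

In either case, an estimate of the capacity within $\mu^2$ determines (10) within $\mu\operatorname{poly}(n)$. A sufficiently small inverse-polynomial $\mu$ completes the reduction. By Lemma 3.3(b), rounding the single-qubit factors to rational density matrices with polynomially many bits does not affect it. ∎
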